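\documentclass[12pt]{iopart}
\usepackage{amssymb}

\begin{document}

\title[Closed forms for FPT statistics with an exponential drift]{Closed forms for the first-passage-time statistics of a Brownian particle with an exponential time-dependent drift: classification of meromorphic forces and a sharp lower bound on quadratures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When an exponentially decaying drift acts on a Brownian particle in a potential, the Laplace transform of the first-passage-time density can be expanded in the strength of the drift. For the Wiener and the non-resonant Ornstein-Uhlenbeck processes, Urdapilleta wrote every term as a finite combination of unperturbed solutions. We determine how far this result extends among forces that are meromorphic in the complex plane. At first order there is exactly one further family: a tilted harmonic potential with a logarithmic term, whose relaxation time is twice that of the drift. If the second order is also required, there is none. For every entire force that is not affine, including those of the quadratic and exponential integrate-and-fire neurons, we also prove a sharp lower bound. As a function of the initial position, and for all but countably many values of the Laplace variable, the term of order $N$ requires exactly $2N$ quadratures. This holds even if the solutions of all second-order linear equations over a fixed countable list of functions are regarded as known. Finally, we construct a real-analytic force showing that the first-order classification fails without meromorphy.
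\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The time at which a fluctuating quantity first reaches a threshold controls reaction rates, escape from traps and many other phenomena \cite{Redner}. For a one-dimensional diffusion in a static potential, the Laplace transform of the first-passage-time (FPT) density solves a second-order ordinary differential equation. A time-dependent force destroys this reduction, and explicit results become scarce.

Spiking neurons provide a standard example. In integrate-and-fire (IF) models the voltage diffuses in a potential, and an interspike interval is a FPT \cite{Gerstner}. The perfect and leaky models have affine forces, whereas the quadratic and exponential models describe the onset of the spike by a nonlinear one \cite{Fourcaud}. Between spikes, an adaptation current adds a drift that decays exponentially in time \cite{Benda}.

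Lindner obtained the linear corrections that a weak drive induces in the FPT moments, and evaluated them for an exponential drive in linear and parabolic potentials \cite{Lindner}. Urdapilleta expanded the whole density in the strength of the drift, first for the Wiener process \cite{U2011,U2012} and then for a general potential \cite{U2015}. For the Ornstein-Uhlenbeck process, unless its time constant equals that of the drift, he found every term as a finite sum of parabolic cylinder functions. For other potentials he proposed a Green's function recursion, and suggested that the driven problem is essentially no harder than the static one. Related driven problems have been treated by eigenfunction expansions \cite{Walter} or numerically \cite{Richardson}. The classifications known to us address other questions: which diffusions have point symmetries \cite{Craddock,Muravey}, and which \emph{unperturbed} second-order equations are solvable \cite{Acosta,Combot}.

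Here we regard the unperturbed problem as solved and ask what the drift costs. Among meromorphic forces, we find all those for which the terms are finite expressions in unperturbed solutions. For a class containing all non-affine entire forces, we show that the Green's function recursion uses the least possible number of quadratures, outside a countable set of values of the Laplace variable. We rely on differential Galois theory \cite{PS}. Its use for inhomogeneous equations follows \cite{Berman,Bertrand}, and the idea of excluding second-order special functions by group theory comes from \cite{Singer}. The main work is to decide the resulting conditions for all meromorphic forces at once.

\section{Closed forms in an arbitrary potential: Theoretical framework}

\subsection{The recurrence and the main results}\label{results}

The particle starts below a threshold $x_{\rm thr}$ and obeys
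\begin{equation}
\frac{\rmd x}{\rmd t}=f(x)+\epsilon\lambda\,\rme^{-\lambda t}+\sqrt{2D}\,\xi(t),
\end{equation}
where $f=-U'$, $\lambda=1/\tau_{\rm d}$, and $\xi$ is unit Gaussian white noise. From now on $x$ denotes the initial position, and $L=D\partial^2+f\partial$ with $\partial=\rmd/\rmd x$. The Laplace transform of the FPT density has the expansion $\sum_n\epsilon^n\phi_n(x;s)$, where \cite{U2015}
\begin{equation}\label{rec}
(L-s)\phi_0=0,\qquad (L-s-n\lambda)\phi_n=-\lambda\phi_{n-1}'\quad(n\geq1).
\end{equation}
The physical solution is bounded and has $\phi_n(x_{\rm thr};s)=\delta_{n0}$. Our results hold for any choice, for each $s>0$, of a solution of Eq.~(\ref{rec}) with $\phi_0\not\equiv0$.

To prove that a formula does not exist, we must say what it may contain. Fix a point $x_*$ of the survival domain where $U$ is analytic. A \emph{list} is any countable set of functions of $x$, meromorphic near $x_*$ and the same for all $s$. Given a list, we define three differential fields.
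\begin{itemize}
\item $K$ is generated over $\mathbb C$ by $x$, $f$, $\rme^{U/2D}$ and the list.
\item $K_1$ is generated over $K$ by all solutions of $L\psi=\sigma\psi$, for all $\sigma\in\mathbb C$.
\item $K_2$ is generated over $K$ by the entries of the vectors $Y_j$ in all solutions $Y=\sum_{j<m}Y_jt^j$ of
\begin{equation}\label{special}
Y'=A(t)Y \pmod{t^m}.
\end{equation}
Here $m\geq1$, and $A(t)$ is any $2\times2$ matrix over $K[t]$ that is regular at $x_*$.
\end{itemize}
Thus $K_2$ contains $K_1$. It also contains Bessel, hypergeometric and Heun functions with arbitrary parameters, together with their derivatives with respect to those parameters.

We say that the series \emph{closes to order $N$} if, for some list and for uncountably many $s$, the functions $\phi_1,\dots,\phi_N$ are algebraic over $K_1$. The constants in such a formula may depend on $s$ and $x_{\rm thr}$ in any way.

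\medskip\noindent{\bf Theorem 1.} {\it Let $f$ be meromorphic in $\mathbb C$. The series closes to first order if and only if, up to an additive constant,
\begin{equation}\label{famA}
U(x)=-\mu x+\frac{k}{2}x^2,\qquad k\neq1/\tau_{\rm d},
\end{equation}
or
\begin{equation}\label{famB}
U(x)=\frac{(x-x_1)^2}{4\tau_{\rm d}}-\mu(x-x_1)-a\log|x-x_1|,\qquad a\mu\neq0.
\end{equation}
In the first case it closes to every order. In the second it does not close to second order.}
\medskip

A \emph{quadrature} enlarges a differential field by a function $y$ such that $y'$ or $y'/y$ is already in the field. Algebraic extensions are allowed at any stage and are not counted. We consider the following condition:
\begin{itemize}
\item[(G)] $f$ is meromorphic in $\mathbb C$, and either it has a multiple pole, or it has finitely many poles and is not $O(|x|)$ as $x\to\infty$ in $\mathbb C$.
\end{itemize}
By Liouville's theorem, every non-affine entire force satisfies (G).

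\medskip\noindent{\bf Theorem 2.} {\it Assume (G) and fix any list. For all but countably many $s$ and every $N\geq1$, the $2N$ functions $\phi_1,\phi_1',\dots,\phi_N,\phi_N'$ are algebraically independent over $K_2$. For these $s$, the least number of quadratures that produce $\phi_N$ from $K_2$ is $2N$.}
\medskip

Rescaling $x$ by $\sqrt D$ multiplies each $\phi_n$ by a constant and preserves (G) and both families. We therefore set $D=1$.

\subsection{An auxiliary equation}

Conjugation gives $\rme^{-U/2}L\,\rme^{U/2}=H$, where
\begin{equation}
H=\partial^2-W,\qquad W=f^2/4+f'/2.
\end{equation}
Let $V_\sigma$ be the two-dimensional space of solutions of $H\psi=\sigma\psi$. Put $\psi=\rme^{-U/2}\phi_0\in V_s$ and $v=(2/\lambda)\rme^{-U/2}\phi_1+x\psi$. The first-order equation becomes
\begin{equation}\label{first}
(H-s-\lambda)v=S\psi,\qquad S=f-\lambda x.
\end{equation}

By Cramer's rule, any linear map from $V_s$ to functions has a unique expression $\psi\mapsto\alpha\psi+\beta\psi'$. Since $\psi''=(W+s)\psi$,
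\begin{eqnarray}
\fl (H-s-\lambda)(\alpha\psi+\beta\psi')&=&[\alpha''+2(W+s)\beta'+W'\beta-\lambda\alpha]\psi\nonumber\\
\fl &&+[2\alpha'+\beta''-\lambda\beta]\psi'.\label{brackets}
\end{eqnarray}
Set $p=(2\alpha+\beta')/(2\lambda)$. The second bracket vanishes exactly when the map is
\begin{equation}
Q_p\psi=(\lambda p-p'')\psi+2p'\psi'.
\end{equation}
Substituting in the first bracket, we find that Eq.~(\ref{brackets}) equals $cS\psi$ for all $\psi\in V_s$ if and only if the map is $Q_p$ and
\begin{equation}\label{aux}
\fl Ep''-\mathcal Tp=cS,\qquad \mathcal Tp=p''''-4Wp''-2W'p'+\lambda^2p,\qquad E=4s+2\lambda.
\end{equation}
We need $c=1$ and $c=0$. The first case is an operator ansatz of the Dalgarno-Lewis type \cite{DL}. The second describes ladder operators $V_s\to V_{s+\lambda}$, as in \cite{VS}. A translation of $x$ changes $S$ by a constant, which is absorbed by adding a constant to $p$.

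We call a solution \emph{rational} if it is a finite sum of functions of $x$, holomorphic near $x_*$, multiplied by rational functions of $s$. If $P(E)$ is a common denominator, we write $Pp=\sum_jp_j(x)E^j$ and $cP=\sum_jP_jE^j$. Then Eq.~(\ref{aux}) reads
\begin{equation}\label{down}
p_{j-1}''=\mathcal Tp_j+P_jS\quad(j\geq0),\qquad p_{-1}=0,
\end{equation}
with $p_j=P_j=0$ for large $j$. Each $p_j$ is therefore obtained by finitely many integrations, and it continues analytically along every path that avoids the poles of a meromorphic $f$.

\subsection{From closed forms to rational solutions}\label{galois}

The following statement is proved in the Appendix.

\medskip\noindent{\bf Lemma 1.} {\it Consider $y^{(r)}+\sum_{i<r}a_i(x,s)y^{(i)}=b(x)$, where the $a_i$ are polynomial in $s$, and the $a_i$ and $b$ are holomorphic near $x_*$. If for uncountably many $s$ there is a nonzero solution algebraic over $K$, then there is a nonzero rational solution.}
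\medskip

We use the Galois correspondence in the following form \cite[chapter 1]{PS}. The solutions of a linear system over $K$ generate a Picard-Vessiot extension. Its differential automorphisms over $K$ form a linear algebraic group $G$, whose closed subgroups correspond to the intermediate differential fields. Normal subgroups correspond to Picard-Vessiot subextensions, whose Galois groups are the quotients. The elements fixed by $G$ lie in $K$, and those fixed by its identity component are algebraic over $K$.

\medskip\noindent{\bf Lemma 2.} {\it If the series closes to first order, then Eq.~(\ref{aux}) with $c=1$ has a rational solution.}
\medskip

To prove it, we first enlarge the list, which can only make formulas easier to find. Start from the countable differential field generated over $\mathbb Q$ by $\lambda$, $x$, $f$, $\rme^{U/2}$ and the list. Adjoin the algebraic closure of its constants and a basis of $V_\sigma$ for each of its constants $\sigma$, and repeat indefinitely. The union is a countable differential field $K_0$ with an algebraically closed field of constants $C_0$. We take $K_0$ as the list. Then $V_\sigma\subset K$ for $\sigma\in C_0$.

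Let $\sigma\notin C_0$. By the Wronskian criterion, $K_0$ and $\mathbb C$ are linearly disjoint over $C_0$. Hence $\sigma$ is transcendental over $K_0$, and every automorphism of $\mathbb C$ over $C_0(\sigma)$ extends to a differential automorphism of $K$ over $K_0(\sigma)$. We call these extensions \emph{conjugations}.

An element $r\in K$ fixed by all conjugations lies in $K_0(\sigma)$. Indeed, write $r=\sum a_im_i/\sum b_im_i$ with $m_i\in K_0$ linearly independent over $\mathbb C$. The complex vectors $(a_i,b_i)$ satisfying $\sum a_im_i=r\sum b_im_i$ form a nonzero space stable under conjugation, so its reduced echelon basis has entries in $C_0(\sigma)$.

Now the Riccati equation
\begin{equation}\label{ric}
r'+r^2=W+\sigma
\end{equation}
has no solution in $K_0(\sigma)$. If $r$ has degree at most $0$ in $\sigma$, so does the left side, and otherwise the left side has degree at least $2$. Thus any solution $r\in K$ has a conjugate solution $\tilde r\neq r$. The solutions of Eq.~(\ref{ric}) in $K$ correspond, through $r=\psi'/\psi$, to the Galois-invariant lines of $V_\sigma$. Every invariant line therefore has an invariant complement. So all $V_\sigma$ are completely reducible, and any finite collection of them has a reductive Galois group.

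Suppose that $s\notin C_0$ and that Eq.~(\ref{first}) holds with $\psi\neq0$ and $v$ algebraic over $K_1$. Then $v$ is algebraic over a field $K'$ generated by finitely many $V_\sigma$, including $V_s$. Replacing $v$ by its trace divided by its degree, we may assume $v\in K'$.

The pairs $(\psi,v)\in V_s\times K'$ that solve Eq.~(\ref{first}) form a finite-dimensional representation of the reductive Galois group of $K'$. Its projection to $V_s$ has a nonzero image, and admits an equivariant section $\psi\mapsto v(\psi)$ on that image. If the image were a line, $r=\psi'/\psi$ and $A=v(\psi)/\psi$ would lie in $K$ and satisfy
\[
A''+2rA'-\lambda A=S.
\]
Take a conjugate pair $(\tilde r,\tilde A)$ with $\tilde r\neq r$, and a nonzero $\tilde\psi\in V_s$ with $\tilde\psi'=\tilde r\tilde\psi$. Then $(\tilde\psi,\tilde A\tilde\psi)$ also solves Eq.~(\ref{first}), a contradiction.

Hence the section is defined on all of $V_s$. Its coefficients $\alpha,\beta$ are invariant, so Eq.~(\ref{aux}) with $c=1$ has a solution in $K$. This happens for uncountably many $s$, and Lemma 1 completes the proof.

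\section{Explicit solutions}\label{explicit}

Each example below has a differential operator $\Lambda$ such that
\begin{equation}\label{comm}
[L,\Lambda]=\lambda\Lambda-\lambda\partial.
\end{equation}
Then $\phi_1=\Lambda\phi_0+\chi$ with $L\chi=(s+\lambda)\chi$, so the series closes to first order.

\subsection{The Wiener and Ornstein-Uhlenbeck processes}

For Eq.~(\ref{famA}) we have $[L,\partial]=k\partial$, and we can take $\Lambda=\lambda\partial/(\lambda-k)$. The general solution of Eq.~(\ref{rec}) is
\begin{equation}
\phi_n=\sum_{j=0}^n\frac{\Lambda^{n-j}\chi_j}{(n-j)!},\qquad L\chi_j=(s+j\lambda)\chi_j.
\end{equation}
This restates the solutions of \cite{U2012,U2015} and shows closure to every order.

\subsection{The Ornstein-Uhlenbeck process with a logarithmic barrier}\label{barrier}

For Eq.~(\ref{famB}) we set $x_1=0$, so that $f=a/x+\mu-\lambda x/2$. The generator of dilations satisfies
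\[
[L,x\partial]=2\partial^2+(f-xf')\partial=2L+\lambda x\partial-\mu\partial.
\]
For $\mu=0$ this is the familiar symmetry of the radial Ornstein-Uhlenbeck process (see \cite{Muravey}). For $\mu\neq0$, the term that breaks the symmetry is proportional to the forcing in Eq.~(\ref{rec}), and Eq.~(\ref{comm}) holds with
\begin{equation}\label{Lam}
\Lambda=(2L+\lambda x\partial)/\mu.
\end{equation}

When $a\geq1$ the origin is inaccessible, and the survival domain is $0<x<x_{\rm thr}$. Let $u_s$ be the solution of $Lu_s=su_s$ that is regular at $0$, a biconfluent Heun function. With $w_s=2su_s+\lambda xu_s'$, the physical solution is
\begin{equation}
\phi_1(x;s)=\frac{1}{\mu\,u_s(x_{\rm thr})}\left[w_s(x)-w_s(x_{\rm thr})\frac{u_{s+\lambda}(x)}{u_{s+\lambda}(x_{\rm thr})}\right].
\end{equation}

\subsection{A force that is not meromorphic}\label{nonmero}

Let $\mu>0$ and $f=\mu+g$, where
\begin{equation}\label{burg}
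g''+(\mu+g)g'=\lambda g.
\end{equation}
Since $[L,\partial]=-g'\partial$ and $[L,g]=\lambda g+2g'\partial$, Eq.~(\ref{comm}) holds with $\Lambda=\partial+g/2$.

The origin of the $(g,g')$ plane is a saddle of Eq.~(\ref{burg}). One branch of its unstable manifold enters the region $g>0$, $0<g'<\lambda$. It cannot leave, because $g''=\lambda g>0$ on $g'=0$ and $g''=-\mu\lambda<0$ on $g'=\lambda$. Since $g'$ stays bounded, the solution exists on the whole real line.

We obtain a real-analytic, strictly increasing force that tends to $\mu$ at $-\infty$. It describes a perfect IF neuron with a smooth spike-initiating current. Its series closes to first order, although it belongs to neither family in Theorem 1. Meromorphy therefore cannot be replaced by real analyticity in the first-order classification.

\section{Other potentials}

We now prove the negative part of Theorem 1. By Lemma 2, we must find the meromorphic forces for which Eq.~(\ref{aux}) has a rational solution.

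\subsection{Multiple poles and superlinear growth}

\noindent{\bf Lemma 3.} {\it Assume (G), and let $\lambda$ be any complex number, possibly zero. Every rational solution of Eq.~(\ref{aux}) has $c=0$ and $p'=0$.}
\medskip

The proof magnifies a region of the complex plane where the force is large. We first find complex sequences $x_i,\ell_i,M_i$ such that, uniformly on $|\zeta-1|\leq1/2$,
\begin{equation}\label{blow}
\fl F_i(\zeta)=\frac{f(x_i+\ell_i\zeta)}{M_i}\to F(\zeta),\qquad |M_i\ell_i|\to\infty,\qquad |M_i/\ell_i|\to\infty,
\end{equation}
where either $F=\zeta^d$ with an integer $|d|\geq2$, or $F=\rme^\zeta$.

At a multiple pole $z$ we have $f\sim\kappa(x-z)^d$ with $d\leq-2$, and we take $x_i=z$, $\ell_i\to0$ and $M_i=\kappa\ell_i^d$. If $f\sim\kappa x^d$ at infinity with $d\geq2$, we take $x_i=0$, $\ell_i\to\infty$ and the same $M_i$.

In the remaining case $f=g+O(1/x)$ with $g$ transcendental entire. Wiman-Valiron theory \cite{Hayman}, \cite[Theorem 2.2 and Lemma 6.10]{BRS} provides points $x_i\to\infty$ with $|g(x_i)|=\max_{|x|=|x_i|}|g(x)|$, and numbers $\nu_i\to\infty$ with $\nu_i\leq(\log|g(x_i)|)^2$, such that
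\[
g(x_i+x_i\zeta/\nu_i)/g(x_i)\to\rme^\zeta
\]
locally uniformly. We take $\ell_i=x_i/\nu_i$ and $M_i=g(x_i)$. Then Eq.~(\ref{blow}) holds because $|M_i|$ outgrows every power of $|x_i|$.

Let $m$ bound the degrees in Eq.~(\ref{down}). Continue the $p_j$ to the $i$th disc and put $q_j(\zeta)=M_i^{2j}p_j'(x_i+\ell_i\zeta)$. For the rest of this proof, primes on rescaled functions refer to $\zeta$. Multiplying Eq.~(\ref{down}) by $\ell_iM_i^{2j-2}$ gives $q_m'=0$, $q_{-1}=0$ and
\begin{eqnarray}
q_{j-1}'&=&\frac{q_j'''}{(M_i\ell_i)^2}-4\omega_iq_j'-2\omega_i'q_j+\left(\frac{\lambda\ell_i}{M_i}\right)^2\int_1^\zeta q_j\nonumber\\
&&+A_j+B_j\left(F_i-\frac{\lambda\ell_i}{M_i}\zeta\right),\qquad 0\leq j\leq m.\label{scaled}
\end{eqnarray}
Here $\omega_i=F_i^2/4+F_i'/(2M_i\ell_i)$, the $A_j$ are constants, and $B_j=P_j\ell_iM_i^{2j-1}$.

Suppose that $c\neq0$ or $p'\neq0$. The vector $(q_j(1),A_j,B_j)_{0\leq j\leq m}$ determines all the $q_j$, so it is nonzero. By linearity we normalize it to unit length, and we pass to a convergent subsequence. Downward induction in Eq.~(\ref{scaled}) shows that the $q_j$ converge locally uniformly, and hence so do their derivatives. The limits satisfy
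\[
q_{j-1}'=-F(Fq_j)'+A_j+B_jF.
\]
Let $Jq$ be a primitive of $F(Fq)'$, and $\Phi$ a primitive of $F$, both without constant term. With integration constants $C_j$, and $A_{m+1}=B_{m+1}=0$, the condition $q_{-1}=0$ becomes
\begin{equation}\label{relation}
\sum_{j=0}^{m+1}(-J)^j(C_j+A_j\zeta+B_j\Phi)=0.
\end{equation}

For $F=\zeta^d$ we have
\[
J\zeta^n=\frac{n+d}{n+2d}\,\zeta^{n+2d}.
\]
So $J^j1$, $J^j\zeta$ and $J^j\Phi$ are monomials with exponents $2dj$, $1+2dj$ and $d+1+2dj$. Since $|d|\geq2$, none of the numerators or denominators involved vanishes, and all the exponents are distinct.

For $F=\rme^\zeta$ the same three functions are nonzero multiples of $\rme^{2j\zeta}$, $(\zeta+b_j)\rme^{2j\zeta}$ and $\rme^{(2j+1)\zeta}$, for some constants $b_j$.

In both cases the functions in Eq.~(\ref{relation}) are linearly independent. All $A_j,B_j,C_j$ vanish, and so do the $q_j$. This contradicts the normalization and proves Lemma 3.

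\subsection{Simple poles}

\noindent{\bf Lemma 4.} {\it Let $\lambda\neq0$, and let $p$ be a rational solution of Eq.~(\ref{aux}) with $c=1$. At a simple pole $x_1$ of $f$, every branch of $p$ is holomorphic and satisfies $p'(x_1)=0$.}
\medskip

Take $x_1=0$ and $f=a/x+O(1)$ with $a\neq0$. Let $\mathcal O$ and $\mathcal M$ denote the holomorphic and meromorphic germs at $0$. The equation $H\psi=\sigma\psi$ has a regular singular point with exponents $a/2$ and $1-a/2$. Let $\rho$ be one of them with ${\rm Re}\,\rho\geq1/2$, and let $\psi=x^\rho(1+\cdots)\in V_s$ be its Frobenius solution. The Frobenius method also gives a solution $v_0\in x^{\rho+1}\mathcal O$ of Eq.~(\ref{first}).

If $g\in\mathcal M$ and $g'=bx^j+\cdots$ with $b\neq0$ and $j\leq0$, then $Q_g\psi=b(2\rho-j)x^{\rho+j-1}+\cdots$, and $2\rho-j\neq0$. Therefore
\begin{equation}\label{order}
g\in\mathcal M,\quad Q_g\psi\in x^\rho\mathcal O\quad\Longrightarrow\quad g\in\mathcal O,\quad g'(0)=0.
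\end{equation}

A second solution can lie in $x^\rho\mathcal M$ only if $n=2\rho-1$ is a positive integer. In that case the obstruction is the coefficient of a logarithm, which is a polynomial in $\sigma$. So one of two alternatives holds:
\begin{itemize}
\item[(A)] $V_\sigma\cap x^\rho\mathcal M\subset x^\rho\mathcal O$ for all but finitely many $\sigma$;
\item[(B)] $n$ is a positive integer and $V_\sigma\subset x^\rho\mathcal M$ for all $\sigma$.
\end{itemize}
We may discard finitely many $s$, since the conclusions are identities between rational functions of $s$.

\subsubsection{Absence of logarithms}

By Eq.~(\ref{down}), $p\in\mathcal M[\log x]$. The derivation $\delta=\partial/\partial(\log x)$ commutes with $\partial$. Suppose that $p$ has degree $d\geq1$ in $\log x$, and set $g=\delta^{d-1}p$ and $h=\delta^dp$. Then $h\in\mathcal M$ is a nonzero solution of Eq.~(\ref{aux}) with $c=0$, and $g$ is a solution with $c=0$ or $1$.

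In case (A), $Q_h\psi\in V_{s+\lambda}\cap x^\rho\mathcal M\subset x^\rho\mathcal O$. In case (B), $Q_p\psi\in v_0+V_{s+\lambda}$ contains no logarithm, so $Q_h\psi=0$. Either way, Eq.~(\ref{order}) shows that $Sh'$ is holomorphic at $0$.

Consider the bilinear form
\[
\Delta(g,h)=g'h'''+g'''h'-g''h''-(4W+E)g'h'+\lambda^2gh,
\]
which for $\lambda=0$ gives the classical first integral for products of solutions \cite{GD}. Differentiation yields
\[
\Delta(g,h)'=g'(\mathcal Th-Eh'')+h'(\mathcal Tg-Eg'').
\]
So $\Delta(h,h)$ is constant in $x$, and $\Delta(g,h)'$, which is $0$ or $-Sh'$, has no residue. On the other hand $\delta\Delta(g,h)=\Delta(h,h)$, so $\Delta(g,h)-\Delta(h,h)\log x\in\mathcal M$. It follows that $\Delta(h,h)=0$.

Now expand $h=h_mE^m+\cdots$ at $E=\infty$, with $h_m\neq0$. Eq.~(\ref{aux}) gives $h_m''=0$. The leading term of $\Delta(h,h)$ is $-h_m'^2E^{2m+1}$ if $h_m'\neq0$, and $\lambda^2h_m^2E^{2m}$ otherwise. Both are nonzero. This contradiction proves $p\in\mathcal M$.

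In case (A) we then have $Q_p\psi-v_0\in V_{s+\lambda}\cap x^\rho\mathcal M\subset x^\rho\mathcal O$, and Eq.~(\ref{order}) gives the lemma.

\subsubsection{Exclusion of case (B)}

In case (B) there are solutions $\chi_\sigma=x^{1-\rho}\sum_{j\geq0}b_j(\sigma)x^j$ with $b_0=1$. Writing $W=\sum_{i\geq-2}W_ix^i$, we have
\begin{equation}\label{frob}
j(j-n)b_j=\sigma b_{j-2}+\sum_{i\geq1}W_{i-2}b_{j-i}.
\end{equation}
For $j<n$, $b_j$ is a polynomial in $\sigma$ of degree at most $j/2$. For even $j<n$, its coefficient $\beta_j$ of $\sigma^{j/2}$ obeys $j(j-n)\beta_j=\beta_{j-2}$ and is nonzero. If $n$ were even, the right side of Eq.~(\ref{frob}) at $j=n$ would have degree exactly $n/2$ and could not vanish identically. Hence $n=2l+1$ and $\rho=l+1$ for an integer $l\geq0$.

The function $v=Q_p\chi_s$ is meromorphic, and
\[
(v'\chi_{s+\lambda}-v\chi_{s+\lambda}')'=S\chi_s\chi_{s+\lambda}.
\]
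So the right side has zero residue. This residue involves only $b_0,\dots,b_{2l}$. It is a polynomial in $s$, and its coefficient of $s^l$ is $a\sum_{i=0}^l\beta_{2i}\beta_{2l-2i}$.

To see that this sum is nonzero, define $\beta_j$ for all even $j$ by the same recursion. Then $\chi=x^{-l}\sum_i\beta_{2i}x^{2i}$ solves $\chi''=w\chi$ with $w=l(l+1)x^{-2}+1$, and the sum is the constant term $y_0$ of $y=\chi^2=\sum_jy_jx^j$. The equation $y'''=4wy'+2w'y$ gives
\[
(j-1)(j+2l)(j-2l-2)\,y_j=4(j-2)\,y_{j-2}.
\]
Starting from $y_{-2l}=1$ and taking the even $j$ with $-2l<j\leq0$, we obtain $y_0\neq0$. The residue therefore does not vanish identically. Case (B) cannot occur, and Lemma 4 is proved.

\subsection{The first-order term}

Let Eq.~(\ref{aux}) with $c=1$ have a rational solution. By Lemma 3, all poles of $f$ are simple.

Suppose there is a pole. Let $m$ be the largest index with $p_m\neq0$, and let $e=\deg P$. By Lemma 4, each $p_j$ is holomorphic with zero derivative at every pole. Since $S$ is singular there, Eq.~(\ref{down}) at $j=e$ shows that $p_e$ is not constant, so $m\geq e$. At $j=m+1$ it gives $p_m''=0$, so $p_m$ is constant and $m>e$. At $j=m$ it then gives $p_{m-1}''=\lambda^2p_m\neq0$. Thus $p_{m-1}'$ is a nonconstant affine function that vanishes at every pole, and there is only one pole.

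So $f$ has at most one pole, and Lemma 3 now implies $f=O(|x|)$. After a translation,
\[
f=a/x+\mu-kx,
\]
possibly with $a=0$. By Eq.~(\ref{down}), the $p_j$ lie in $\mathbb C[x,x^{-1},\log x]$, and they are holomorphic at $0$. Hence $p=\sum_{n=0}^dc_n(E)x^n$ with rational $c_n$ and $c_d\neq0$. The coefficient of $x^n$ in Eq.~(\ref{aux}) is
\begin{eqnarray}
\fl (k^2n^2-\lambda^2)c_n-\mu k(n+1)(2n+1)c_{n+1}+(E+4W_0)(n+1)(n+2)c_{n+2}\nonumber\\
\fl \qquad+a\mu(n+3)(2n+3)c_{n+3}+(n+2)(n+4)[(a-1)^2-(n+2)^2]c_{n+4}=S_n.\label{five}
\end{eqnarray}
Here $W_0$ is the constant term of $W$, $S_{-1}=a$, $S_0=\mu$, $S_1=-(k+\lambda)$, and $S_n=0$ for $n\geq2$.

Suppose that $a=0$ and $k=\lambda$. The equation $n=d$ excludes $d\geq2$, and the equation $n=1$ then reads $0=-2\lambda$. So for $a=0$ only Eq.~(\ref{famA}) remains.

Let $a\neq0$. Then $c_1=0$ by Lemma 4, and the equation $n=-1$ is
\begin{equation}\label{minus}
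2\mu c_2+3(a-2)c_3=1.
\end{equation}
Thus $d\geq2$, and the equation $n=d$ gives $\lambda^2=d^2k^2$. In particular $k\neq0$, and $k^2n^2\neq\lambda^2$ for $0\leq n<d$. By downward induction in Eq.~(\ref{five}), for $2\leq n\leq d$ the ratio $c_n/c_d$ is a polynomial in $E$ of degree at most $\lfloor(d-n)/2\rfloor$, with equality when $d-n$ is even.

If $d$ were odd, then $c_3\neq0$ and $c_2,c_4,c_5=O(c_3)$ as $E\to\infty$. Also $1=O(c_3)$ by Eq.~(\ref{minus}). The equation $n=1$ would give $Ec_3=O(c_3)$, which is impossible. So $d$ is even. If $\mu=0$, Eq.~(\ref{five}) makes all odd coefficients vanish, contrary to Eq.~(\ref{minus}). So $\mu\neq0$.

The limits $\gamma_n=\lim_{E\to\infty}E^{\lceil n/2\rceil-1}c_n$ therefore exist for $n\geq2$, and $\gamma_2=1/(2\mu)$. For even $n$, Eq.~(\ref{five}) at the indices $n$ and $n-1$ yields
\begin{eqnarray}
\fl (k^2n^2-\lambda^2)\gamma_n+(n+1)(n+2)\gamma_{n+2}=0\qquad(n\geq2),\label{even}\\
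\fl [k^2(n-1)^2-\lambda^2]\gamma_{n-1}-\mu kn(2n-1)\gamma_n+n(n+1)\gamma_{n+1}=0\qquad(n\geq4).\label{odd}
\end{eqnarray}
We claim that $\gamma_{n-1}=-n(\mu/k)\gamma_n$ for even $n\geq4$. This is trivial for $n>d$. If it holds for $n+2$, Eq.~(\ref{even}) turns the last term of Eq.~(\ref{odd}) into $n(\mu/k)(k^2n^2-\lambda^2)\gamma_n$. Division by $k^2(n-1)^2-\lambda^2$ then gives the claim for $n$.

The claim at $n=4$ and Eq.~(\ref{even}) at $n=2$ give $6\gamma_3=(4k^2-\lambda^2)/k$. The limit of Eq.~(\ref{five}) at $n=1$ gives $6\gamma_3=2k-\lambda$. Hence
\[
(\lambda-2k)(\lambda+k)=0.
\]
Since $\lambda^2=d^2k^2$ with $d\geq2$, we must have $\lambda=2k$. This is Eq.~(\ref{famB}).

\subsection{The second-order term}

It remains to examine Eq.~(\ref{famB}) at second order. With $\Lambda$ as in Eq.~(\ref{Lam}), let $\Lambda_2=\Lambda^2/2+(\lambda/\mu)\partial$. From Eq.~(\ref{comm}) and $[\partial,\Lambda]=(\lambda\partial-2[L,\partial])/\mu$ we find
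\[
[L,\Lambda_2]-2\lambda\Lambda_2=-\lambda\partial\Lambda-\frac{3\lambda^2}{2\mu}\partial.
\]
Write $\phi_1=\Lambda\phi_0+\chi$ as in Section~\ref{explicit}. Then $u=\phi_2-\Lambda_2\phi_0-\Lambda\chi$ satisfies
\[
(L-s-2\lambda)u=\frac{3\lambda^2}{2\mu}\phi_0'.
\]
Up to a nonzero factor, this is the first-order equation for the same potential with decay rate $2\lambda$. Closure to second order would thus imply closure to first order at that rate. But we have just shown that a force with a pole closes to first order only at the rate $2k$, which here is $\lambda$. This ends the proof of Theorem 1.

\section{The number of quadratures}

We now prove Theorem 2. Variation of constants gives $\phi_n$ from $\phi_{n-1}$ with two integrals, so $2N$ quadratures suffice. This is the Green's function recursion of \cite{U2015}. For the lower bound we enlarge the list as in Section~\ref{galois} and compute the Galois group of the recurrence.

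\subsection{Three generic properties}

Under (G), each of the following holds for all but countably many $s$.

(i) \emph{The Galois group of $V_s$ is $SL(V_s)$.} It is a reductive subgroup of $SL(V_s)$. If it is proper, its identity component is a torus or trivial, and fixes a product $q$ of two nonzero solutions. Then $q$ is algebraic over $K$ and satisfies $q'''=4(W+s)q'+2W'q$. If this happened for uncountably many $s$, Lemma 1 would give a nonzero rational $q$. A primitive of $q$ would solve Eq.~(\ref{aux}) with $\lambda=c=0$, contrary to Lemma 3.

(ii) \emph{For $j\geq1$, no linear isomorphism $V_s\to V_{s+j\lambda}$ commutes with the identity component of the joint Galois group.} The coefficients $\alpha,\beta$ of such a map are algebraic over $K$. They give a nonzero solution of Eq.~(\ref{aux}) with rate $j\lambda$ and $c=0$. That equation has no nonzero constant solution, so Lemmas 1 and 3 again allow only countably many $s$.

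(iii) \emph{No equivariant linear map assigns to each $\psi\in V_s$ a solution $v$ of Eq.~(\ref{first}).} Such a map gives a solution $p\in K$ with $c=1$, and the same two lemmas apply.

We fix $s$ such that (i)--(iii) hold at every $s+j\lambda$, $j\geq0$. Only countably many values are excluded.

\subsection{The Galois group of the recurrence}

Let $X$ be the space of all solutions $(\phi_0,\dots,\phi_N)$ of Eq.~(\ref{rec}), and let $G\subset GL(X)$ be its Galois group over $K$. The subspaces $X_j$ defined by $\phi_0=\dots=\phi_{j-1}=0$ are invariant, and $X_j/X_{j+1}$ is isomorphic to $Z_j=V_{s+j\lambda}$.

We use the Goursat-Kolchin-Ribet criterion \cite[section 1.8]{Katz}: a subalgebra of a direct sum of copies of $\mathfrak{sl}_2$ that maps onto each summand is the whole sum, unless two of the standard representations are isomorphic as modules over it. By (i) and (ii), $G$ therefore maps onto $G_0=\prod_{j=0}^NSL(Z_j)$.

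The kernel $R$ of this map is unipotent. Choose a Levi subgroup, identify it with $G_0$, and decompose $X=\bigoplus_jZ_j$ under it. Then
\begin{equation}\label{lie}
{\rm Lie}\,R\subset\bigoplus_{i<j}{\rm Hom}(Z_i,Z_j).
\end{equation}
The summands are pairwise non-isomorphic irreducible representations of $G_0$, each of dimension four. So ${\rm Lie}\,R$ is the sum of some of them.

If ${\rm Hom}(Z_j,Z_{j+1})$ were missing, $R$ would act trivially on $X_j/X_{j+2}$, and the projection of that space to $Z_j$ would have an equivariant section. But $X_j/X_{j+2}$ is the solution space of the first-order problem at $s+j\lambda$, so this contradicts (iii). The consecutive summands generate all the others by commutators. Hence equality holds in Eq.~(\ref{lie}), and $R$ is the full block unitriangular group.

\subsection{Adjoining the special functions}

Let $K'\subset K_2$ be the Picard-Vessiot extension of finitely many systems of the form (\ref{special}), including those of $Z_0,\dots,Z_N$. The Galois group $G'$ of the recurrence over $K'$ is a normal subgroup of $G$ contained in $R$. The quotient $G/G'$ is the Galois group of the intersection of the two extensions, so it is also a quotient of ${\rm Gal}(K'/K)$.

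The latter group commutes with multiplication by $t$ on the solutions of Eq.~(\ref{special}). It therefore embeds in a product of groups $GL_2(\mathbb C[t]/t^m)$. The adjoint representation of each factor is filtered by the powers of $t$, with quotients $\mathfrak{sl}_2\oplus\mathbb C$. Consequently every composition factor of the adjoint representation of $G/G'$ has dimension at most three. Those of ${\rm Lie}\,R$ have dimension four. Since $R$ is connected, $G'=R$.

Let $\varphi=(\phi_0,\dots,\phi_N)$ be the chosen solution. Since $\phi_0\neq0$, its orbit under $R$ is the whole affine space $\varphi+X_1$, of dimension $2N$. A polynomial relation over $K'$ among $\phi_1,\phi_1',\dots,\phi_N,\phi_N'$ holds on this entire orbit. These $2N$ functions depend affinely on the $2N$ complex coordinates of the orbit, and the linear part is a fundamental matrix, which is invertible. So the polynomial is zero. Every finite subset of $K_2$ lies in some $K'$, and the algebraic independence follows.

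Finally, the solutions with $\phi_N=0$ form an $R$-stable subspace of $X$. If this subspace were nonzero, it would contain a nonzero vector fixed by the unipotent group $R$. The fixed vectors form $X_N$, where $\phi_N=0$ only for the zero vector. So the subspace is zero, and an element of $R$ that fixes $\phi_N$ fixes $\varphi$. By the Galois correspondence, all the $\phi_j$ lie in the differential field generated over $K'$ by $\phi_N$.

Any differential extension of $K_2$ containing $\phi_N$ thus has transcendence degree at least $2N$. A quadrature raises the transcendence degree by at most one, and an algebraic extension does not raise it. This completes the proof of Theorem 2.

\section{Final remarks and discussion}

Among meromorphic forces, the closed forms of \cite{U2012,U2015} admit exactly one extension, Eq.~(\ref{famB}), and it fails at second order. Solvability of the static problem does not change this conclusion. The Morse potential, for instance, has unperturbed solutions in terms of Kummer functions, yet it falls under Theorem 2. So do the quadratic and exponential IF neurons and the quartic, tilted cosine and Lennard-Jones potentials. For all of them, at generic $s$, each order of the series costs exactly two new quadratures.

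Theorem 1 also accounts for the separate treatment of the resonant Ornstein-Uhlenbeck process, $k=\lambda$, in \cite{U2015}. No finite expression in the unperturbed solutions covers that case. The obstruction is mild, since $-\lambda\,\partial_s\phi_0'$ is a particular first-order solution. Theorem 2 shows that derivatives with respect to parameters offer no such remedy under (G).

The proofs of both theorems use only $\lambda\neq0$. For imaginary $\lambda$, the first-order equation describes the linear response of the FPT density to a periodic drive. The condition $\lambda=2k$ cannot then hold for a real force. Among real meromorphic forces, that response therefore closes only for affine ones.

These results concern finite formulas in the initial position at generic $s$. They do not exclude infinite series or definite integrals over an auxiliary variable. They also say nothing about the moments, which are derivatives at the single point $s=0$. We have not determined whether a real-analytic force that is not meromorphic, such as that of Section~\ref{nonmero}, can close to second order.

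\section*{Appendix}
\subsection*{Rational dependence on the Laplace variable}

We prove Lemma 1. The field $K$ is the fraction field of a ring of countable dimension over $\mathbb C$. Hence there are finitely many linearly independent functions $m_i\in K$ and an integer $d$ with the following property: for uncountably many $s$, some nonzero solution $y$ makes the functions $m_iy^j$, $0\leq j\leq d$, linearly dependent over $\mathbb C$. After multiplying the $m_i$ by a power of $x-x_*$, we may assume that they and the coefficients of the equation are holomorphic on one disc around $x_*$.

Parametrize the solutions by $\gamma=(s,y(x_*),\dots,y^{(r-1)}(x_*))\in\mathbb C^{r+1}$. The function $y(x,\gamma)$ is entire in $\gamma$, and its Taylor coefficients at $x_*$ are polynomials in $\gamma$. Linear dependence of the $m_iy^j$ means that all maximal minors of their matrix of Taylor coefficients vanish, so it defines an algebraic set. The points of this set with $y\neq0$ have infinitely many values of $s$. It therefore contains an irreducible curve $\Gamma$ on which $s$ is nonconstant and $y$ is not identically zero.

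Linear algebra over the function field $\mathbb C(\Gamma)$ gives a nontrivial relation
\[
\sum_{j=0}^d\Big[\sum_ic_{ij}(\gamma)\,m_i(x)\Big]y(x,\gamma)^j=0,\qquad c_{ij}\in\mathbb C(\Gamma).
\]
Its degree in $y$ is positive, because the $m_i$ are independent.

Let $t$ be a local parameter at one of the finitely many points at infinity of the normalization of $\Gamma$. The leading coefficient of the relation is $t^e[m(x)+O(t)]$, with $e$ an integer and $m\not\equiv0$. The elementary bound on the roots of a polynomial gives $y(x,\gamma)=O(|t|^{-C})$ whenever $m(x)\neq0$, with an exponent $C$ independent of $x$.

Thus, for $x$ outside a discrete set, $y(x,\cdot)$ belongs to a fixed finite-dimensional space of rational functions on $\Gamma$: those whose poles lie at infinity and have bounded order. By continuity this holds for all $x$ in the disc. Consequently
\[
y(x,\gamma)=\sum_iy_i(x)\,\eta_i(\gamma),
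\]
a finite sum with holomorphic $y_i$ and $\eta_i\in\mathbb C(\Gamma)$.

For each $x$, the differential equation is now an identity in $\mathbb C(\Gamma)$. We apply to it a $\mathbb C(s)$-linear map $\pi:\mathbb C(\Gamma)\to\mathbb C(s)$. If $b\neq0$ we choose $\pi(1)=1$, and if $b=0$ we choose $\pi$ so that $\pi(y)\not\equiv0$. Then $\sum_iy_i(x)\pi(\eta_i)$ is a nonzero rational solution.

\end{document}
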